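# Sparse PCA without the Spike: Minimax Recovery of a Hidden Block of Dependent Gaussian Variables by Integer Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variable selection in Sparse Principal Component Analysis (SPCA) when the spiked covariance model is dropped. Among $p$ Gaussian variables, $p-s$ are independent of everything else. Each of the other $s$ has signal-to-noise ratio at least $\gamma\le1$ when regressed on the rest. Nothing is assumed about rank, eigengaps, variances or conditioning. For large $p$ and $2\le s\le p/2$, we show that the minimax sample size for identifying the $s$ variables is of order
$$\frac{\sqrt{s\log p}}{\gamma}+\frac{s\log p}{\log(1+s\gamma)}.$$
The earlier guarantee of Behdin and Mazumder requires order $s\log p/\gamma$ samples and a single spike. Our rate is attained by a mixed integer program that replaces their sum of residuals by the largest normalized residual. The sum itself does not attain it.

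When $s=p^{a+o(1)}$ and $\gamma=s^{-b+o(1)}$, with $0<a<1$ and $b\neq1/2$, we determine the exact leading constant and find three phases. When $s\ge\log p$ and $s\gamma\le1/100$, two spikes are already as hard as the whole class, whereas one spike of size at most one needs only $O(\log p/\gamma)$ samples. The main tool is a tail bound for partial traces of an inverse sample correlation matrix.

## 1 Introduction

Let $X\in\mathbb R^{n\times p}$ have independent rows drawn from $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite. Much of the theory of SPCA concerns the spiked model
$$\Sigma=I_p+\theta uu^T,\qquad \|u\|_2=1,\quad\|u\|_0=s,\tag{1}$$
where a central task is to find the $s$ variables that carry the signal. Under (1), these are the variables that can be predicted from other variables. Behdin and Mazumder [3] used this fact to build a Mixed Integer Program (MIP) that fits all $p$ regressions at once on a common support. Their program does not use the rank of the spike, but their support recovery theorem assumes (1). We ask what joint regression can achieve without that model, and whether any method can do better.

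Let $R_j^2$ be the squared multiple correlation of variable $j$ with all other variables. We define the *strength* of variable $j$ and the *support* of $\Sigma$ by
$$\gamma_j=\frac{R_j^2}{1-R_j^2}=\Sigma_{jj}(\Sigma^{-1})_{jj}-1,\qquad S=\{j:\gamma_j>0\}.$$
Each variable outside $S$ is independent of all the others. We work with the class
$$\mathcal G(p,s,\gamma)=\{\Sigma\succ0:\ |S|=s,\ \ \gamma_j\ge\gamma\ \text{ for all } j\in S\}.$$
These classes include sparse models with any number of positive or negative spikes and unknown noise variances. They also include dense blocks with no leading direction, and nearly singular blocks. In model (1), for every $\theta>-1$,
$$\gamma_j=\frac{\theta^2u_j^2(1-u_j^2)}{1+\theta}.\tag{2}$$

Let $n^*(p,s,\gamma)$ be the least $n$ for which some estimator returns $S$ with probability at least $3/4$ for every $\Sigma\in\mathcal G(p,s,\gamma)$. We show that $n^*$ has the order of
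$$\Psi=\frac{\sqrt{s\log p}}{\gamma}+\frac{s\log p}{\log(1+s\gamma)}.\tag{3}$$

### 1.1 Background and Literature Review

**Spectral models.** For a flat spike of fixed size, the information-theoretic sample size is of order $s\log p$ [1]. The polynomial-time guarantees of [6, 11] need about $s^2$ samples, and nonzero entries at least of order $s^{-1/2}$. The works [18, 20] go beyond (1) but keep an eigengap. They allow dependence outside the support, which we do not, so their models and ours are not nested.

**Regression methods.** Nodewise regression [21] was brought to SPCA in [6]. Testing one variable, with no assumption on the strength of the others, is a sparse regression detection problem. It needs order $s\log p/\gamma$ samples when $s\le p^{1/2-\epsilon}$ [15]. For the joint estimator, [3, Theorem 3] gives a guarantee of this same order under (1) with $0<\theta\le1$. Gaussian graphical models can be learned without conditioning assumptions when every edge is strong [22], and [26] gives lower bounds for that problem. Our class permits arbitrarily weak edges. Pairwise correlation screening is studied in [14].

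**Hidden submatrices.** Detection of an equicorrelated block is treated in [2]. Sharp recovery thresholds are known for a hidden submatrix in a matrix with independent entries [7, 13]. Two of our three phases have counterparts there, although our block is unknown and the sample correlations are dependent. A chi-squared term analogous to $\sqrt{s\log p}$ appears in multi-task variable selection [17].

### 1.2 Outline of Approach and Contributions

We require every selected variable to be predictable from the other selected variables. The true support meets this requirement by a classical formula for a single regression, whatever the conditioning. A false set can meet it only if its irrelevant members overfit together. The law of their total overfit does not depend on $\Sigma$, and we control it by integration by parts. It has a Gaussian part and a polynomial tail, and these produce the two terms of (3).

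Our contributions are as follows.

1. We give a MIP estimator that succeeds with $O(\Psi)$ samples, including a version that knows neither $s$ nor $\gamma$ (Theorem 1).
2. We prove a matching lower bound. If $s\ge\log p$ and $s\gamma\le1/100$, it holds already for two spikes (Theorem 2).
3. We find the exact threshold when $s=p^{a+o(1)}$ and $\gamma=s^{-b+o(1)}$, for $0<a<1$ and $b\ne1/2$ (Theorem 3).
4. We show that the sum criterion of [3] is suboptimal on our class, and we give a polynomial-time benchmark (Propositions 1 and 3).

**Notation.** Throughout, $p$ exceeds a universal constant, $2\le s\le p/2$, $0<\gamma\le1$ and $L=\log p$. The columns of $X$ are $x_1,\dots,x_p$. The submatrix with columns in $B$ is $X_B$, and $P_B$ projects onto its column span. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Unless stated otherwise, $C$, $c$ and the constants in $\lesssim,\gtrsim,\asymp$ are universal. All proofs are in the appendices.

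## 2 Proposed Estimator

For $j\in T\subseteq[p]$ with $|T|\le n-3$, define
$$V_j(T)=\frac{\|x_j\|_2^2}{\|(I-P_{T\setminus j})x_j\|_2^2},\qquad \hat\gamma_j(T)=V_j(T)-\frac{n-2}{n-|T|-1}.$$
Thus $V_j(T)$ is the sample variance inflation factor, and $\hat\gamma_j(T)$ has mean zero when $j\notin S$.

Let $\bar x_j=x_j/\|x_j\|_2$. On these normalized columns, the estimator of [3] minimizes $\sum_{j\in T}1/V_j(T)$ over sets of size $s$. We minimize the largest term instead:
$$\begin{aligned}\min_{r,\beta,z}\quad& r\\ \text{s.t.}\quad&\Big\|z_j\bar x_j-\sum_{i\ne j}\beta_{ij}\bar x_i\Big\|_2\le r\quad\forall j,\\&\beta_{ij}(1-z_i)=\beta_{ij}(1-z_j)=0\quad\forall i\ne j,\\&z\in\{0,1\}^p,\quad\textstyle\sum_jz_j=s.\end{aligned}\tag{4}$$
This is a mixed integer second order cone program with the same complementarity constraints as in [3]. Its optimal supports maximize $\min_{j\in T}\hat\gamma_j(T)$ over $|T|=s$.

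**Unknown sparsity.** For a universal constant $C_0$ fixed in Appendix A, put
$$\tau_k=C_0\frac{\sqrt{kL}}n+\frac{p^{C_0k/n}-1}{k}.$$
Call $T$ *admissible* if $|T|\le n/4$ and $\hat\gamma_j(T)\ge\tau_{|T|}$ for all $j\in T$. The adaptive estimator is an admissible set of largest size. It can be found by solving (4) for each cardinality.

**A sorted version.** To obtain exact constants, we allow a few true variables to look weaker than they are. The allowance depends on rank, in the spirit of [5]. Write $\hat\gamma_{(1)}(T)\le\dots\le\hat\gamma_{(s)}(T)$ for the ordered values, and maximize over $|T|=s$ the criterion
$$F(T)=\min_{1\le i\le s}\{\hat\gamma_{(i)}(T)+w_i\},\qquad w_i=\frac2n\sqrt{s\log(s/i)}.\tag{5}$$

## 3 Statistical Properties

### 3.1 The minimax sample size

**Theorem 1.** *There is a universal constant $K$ such that, if $\Sigma\in\mathcal G(p,s,\gamma)$ and $n\ge K\Psi$, then with probability at least $1-1/p$:*

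*(i) $S$ is the unique optimal support of (4);*

*(ii) $S$ is the unique largest admissible set;*

*(iii) every admissible $T$ satisfies $|T\triangle S|\le3(s-|T|)$.*

The main step concerns a set $T$ of size $k\le n/4$ that contains $m$ irrelevant variables. For $t\ge\max(m,C)$ and $n\ge28$, we show that
$$\mathbb P\Big(\sum_{j\in T\setminus S}\hat\gamma_j(T)\ge C\frac{\sqrt{mkt}}n+e^{Ct/n}-1\Big)\le2e^{-t}.\tag{6}$$
We take $t$ of order $mL$ for a union bound, and compare the deviation with $m\gamma$. It matters that the two deviation terms in (6) are added. The second comes from a few very small eigenvalues of the sample correlation matrix, and we bound it separately from the fluctuation of the remaining eigenvalues.

**Theorem 2.** *(i) We have $n^*(p,s,\gamma)\gtrsim\Psi$. Hence $n^*(p,s,\gamma)\asymp\Psi$.*

*(ii) If $s\ge L$ and $s\gamma\le1/100$, the lower bound holds for the subclass of matrices $I_p+\theta_1u_1u_1^T+\theta_2u_2u_2^T$ with $u_1,u_2$ orthonormal and $\theta_1,\theta_2\in(0,1]$.*

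### 3.2 Exact thresholds

Let $p\to\infty$ with
$$s=p^{a+o(1)},\qquad\gamma=s^{-b+o(1)},\qquad 0<a<1,\quad b\ge0,\quad b\ne1/2.\tag{7}$$
Define $n_0$ by the following table.

| Regime | $n_0$ | Model used in the lower bound |
|---|---|---|
| $b>1/2,\ a\le1/9$ | $\sqrt{8(1-a)\,sL}\,/\gamma$ | a dense random block |
| $b>1/2,\ a\ge1/9$ | $2(1+\sqrt a)\sqrt{sL}\,/\gamma$ | weak variables attached to a known block |
| $b<1/2$ | $s\Big(1+\dfrac{2(1-a)}{a(1-b)}\Big)$ | one approximate linear relation |

**Theorem 3.** *Assume (7), and let $n/n_0\to\eta\in(0,\infty)$.*

*(i) If $\eta>1$, the maximizer of (5) equals $S$ with probability tending to one, uniformly over $\mathcal G(p,s,\gamma)$.*

*(ii) If $\eta<1$, the worst-case success probability of every estimator tends to zero.*

*In particular, $n^*(p,s,\gamma)/n_0\to1$.*

The same estimator attains all three thresholds, and its only input besides the data is $s$.

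### 3.3 Discussion of related prior work

**Comparison with the sum criterion.** Condition (S2) of [3] asks that the squared coefficients of each relevant regression sum to at least a multiple of $sL/n$. Under (1) with $0<\theta\le1$, this sum is within a factor of two of $\gamma_j$. The condition is therefore $n\gtrsim sL/\gamma$. In that model $s\gamma\le1$ by (2), so Theorem 1 improves this guarantee by a factor of order $\min(s,\sqrt{sL})$.

On the full class, the criterion itself has to change. In a sum, one irrelevant variable receives credit from every regression it improves. These improvements accumulate when the residuals are correlated.

**Proposition 1.** *If $s\ge C$ and $C(s+L)\le n\le c\,sL/\gamma$, there is $\Sigma\in\mathcal G(p,s,\gamma)$ for which, with probability at least $1/2$, $S$ does not minimize $\sum_{j\in T}1/V_j(T)$ over $|T|=s$.*

**The value of a rank constraint.** The rank constraint is dropped in [3] for computational reasons. For one spike, knowing the rank does help, as a standard sample-splitting argument shows.

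**Proposition 2.** *For the members of $\mathcal G(p,s,\gamma)$ of the form (1) with $0<\theta\le1$, some estimator recovers $S$ with probability at least $1-1/p$ when $n\ge CL/\gamma$.*

In the regime of Theorem 2(ii), a second spike raises the sample size to order $\sqrt{sL}/\gamma$. Allowing any further structure in the block costs only a constant factor. Thus a rank bound of two or more does not improve the minimax order in that regime.

### 3.4 Statistical properties of approximate solutions

Suppose a solver stops with an admissible set $T$ and an upper bound $\mathrm{UB}$ on the size of admissible sets. On the event of Theorem 1 we have $s\le\mathrm{UB}$, so
$$|T\triangle S|\le3(\mathrm{UB}-|T|).$$
The optimality gap therefore bounds the number of selection errors.

## 4 A Polynomial-Time Benchmark

Put $\epsilon=\min(\gamma,1/s)$ and consider the following procedure.

1. Let $B$ contain every $j$ for which $V_j(\{i,j\})-1\ge\epsilon/(64s)$ for some $i\neq j$.
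2. While some $j\notin B$ has $V_j(B\cup\{j\})-1\ge\epsilon/64$, add it to $B$.

**Proposition 3.** *If $\Sigma\in\mathcal G(p,s,\gamma)$ and $n\ge CsL(1/\gamma+s)$, this procedure returns $S$ with probability at least $1-1/p$.*

When $s\gamma\le1$, the sample size $sL/\gamma$ is thus attainable in polynomial time on the whole class. Theorem 1 shows how much further discrete optimization can go. We do not expect (4) to be solvable in polynomial time throughout its statistical range. There is evidence that about $s^2$ samples are computationally necessary both for a flat spike of constant size [4, 12] and for a nearly singular negative spike [16]. We prove no new hardness result.

## 5 Conclusion

We have determined the minimax sample size for finding a block of dependent Gaussian variables among independent ones, with no spectral assumptions. Joint regression attains it once the sum of residuals is replaced by their maximum, and a sorted version attains the exact constant under (7). The constant at $b=1/2$, dependence outside the block, non-Gaussian data and the practical running time of (4) remain open.

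## References

[1] A. Amini and M. Wainwright. High-dimensional analysis of semidefinite relaxations for sparse principal components. *Ann. Statist.*, 2009.

[2] E. Arias-Castro, S. Bubeck and G. Lugosi. Detection of correlations. *Ann. Statist.*, 2012.

[3] K. Behdin and R. Mazumder. Sparse PCA: a new scalable estimator based on integer programming. arXiv:2109.11142.

[4] Q. Berthet and P. Rigollet. Optimal detection of sparse principal components in high dimension. *Ann. Statist.*, 2013.

[5] M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. Candès. SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015.

[6] G. Bresler, S. M. Park and M. Persu. Sparse PCA from sparse linear regression. *NeurIPS*, 2018.

[7] C. Butucea, Yu. Ingster and I. Suslina. Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. *ESAIM Probab. Stat.*, 2015.

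[8] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 2007.

[9] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[10] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

[11] Y. Deshpande and A. Montanari. Sparse PCA via covariance thresholding. *JMLR*, 2016.

[12] C. Gao, Z. Ma and H. Zhou. Sparse CCA: adaptive estimation and computational barriers. *Ann. Statist.*, 2017.

[13] B. Hajek, Y. Wu and J. Xu. Information limits for recovering a hidden community. *IEEE Trans. Inform. Theory*, 2017.

[14] A. Hero and B. Rajaratnam. Large-scale correlation screening. *JASA*, 2011.

[15] Yu. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 2010.

[16] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.

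[17] M. Kolar, J. Lafferty and L. Wasserman. Union support recovery in multi-task learning. *JMLR*, 2011.

[18] S. Kumar, P. Sarkar, K. Tian and P. Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.

[19] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

[20] J. Lei and V. Vu. Sparsistency and agnostic inference in sparse PCA. *Ann. Statist.*, 2015.

[21] N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.*, 2006.

[22] S. Misra, M. Vuffray and A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.

[23] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[24] I. Nourdin and F. Viens. Density formula and concentration inequalities with Malliavin calculus. *Electron. J. Probab.*, 2009.

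[25] A. Sankar, D. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.

[26] W. Wang, M. Wainwright and K. Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. *ISIT*, 2010.

# Proofs and Technical Details

We use the following standard facts.

* **(F1)** [19] Each of the events $\{\chi^2_d<d-2\sqrt{dt}\}$ and $\{\chi^2_d>d+2\sqrt{dt}+2t\}$ has probability at most $e^{-t}$.
* **(F2)** [9] For $d\ge m$, all singular values of a $d\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$.
* **(F3)** [23, Section 3.2] Let $W\sim\mathcal W_m(d,I)$ be Wishart, with $d\ge m$. Then $\det W$ is a product of independent $\chi^2_d,\dots,\chi^2_{d-m+1}$ variables. For a fixed $m\times r$ matrix $\Xi$ of rank $r$, we have $(\Xi^TW^{-1}\Xi)^{-1}\sim\mathcal W_r(d-m+r,(\Xi^T\Xi)^{-1})$.

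## A The Overfit of Irrelevant Variables

Fix $T$ with $2\le k=|T|\le n-3$. Put $A=T\setminus S$ and $B=T\cap S$, and assume $m=|A|\ge1$. Condition on $X_B$. By scale invariance, we may take the columns in $A$ to be independent standard Gaussian vectors.

Let $M$ be the $k\times k$ Gram matrix of the vectors $\bar x_j$, $j\in A$, together with an orthonormal basis for the span of $X_B$. Put $H=(M^{-1})_{A,A}$, so that $H_{jj}=V_j(T)\ge1$. Define
$$N=n-k-1,\qquad Y=\operatorname{tr}H-m,\qquad\mu=\frac{m(k-1)}N,\qquad Z=Y-\mu=\sum_{j\in A}\hat\gamma_j(T).$$
We also have
$$H=RW^{-1}R,\quad R=\operatorname{diag}(\|x_j\|_2)_{j\in A},\quad W=X_A^T(I-P_B)X_A\sim\mathcal W_m(n-k+m,I).\tag{A.1}$$
Let $h_1\ge\dots\ge h_m$ be the eigenvalues of $H$. The diagonal entries of $H^{-1}$ are at most one. Therefore
$$\sum_i\frac{(h_i-1)^2}{h_i}=\operatorname{tr}H+\operatorname{tr}H^{-1}-2m\le Y,\qquad\text{and so } h_1\le Y+2.\tag{A.2}$$

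**Lemma A.1.** *Let $f$ be Lipschitz and piecewise $C^1$ on $[-\mu,\infty)$, and constant for large arguments. Then*
$$\mathbb E[Zf(Z)]=\mathbb E[\Gamma f'(Z)],\qquad\Gamma=\frac2N\big(Y+\|H-I\|_F^2\big).$$

*Proof.* Fix $j\in A$ and condition on the other columns. The vector $\bar x_j$ is uniform on the sphere. Hence $v=M_{-j,j}\in\mathbb R^{k-1}$ has density
$$\rho(v)\propto(1-v^TM_{-j,-j}^{-1}v)_+^{N/2}.$$
The expression in parentheses equals $1/H_{jj}$, so
$$\operatorname{div}(v\rho)=\{k-1-N(H_{jj}-1)\}\rho.$$
The density vanishes on the boundary of its support. Near that boundary $f(Z)$ is constant, because $Y\ge H_{jj}-1$. With $D_j=v\cdot\nabla_v$, integration by parts gives
$$\mathbb E\big[\{N(H_{jj}-1)-(k-1)\}f(Z)\big]=\mathbb E[f'(Z)D_jY].$$

Since $M_{jj}=1$, we have $D_jM=e_je_j^T(M-I)+(M-I)e_je_j^T$. Let $\Pi=\sum_{j\in A}e_je_j^T$. Differentiating $Y=\operatorname{tr}(\Pi M^{-1})-m$ yields
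$$\sum_{j\in A}D_jY=-\operatorname{tr}\big[\Pi M^{-1}\{\Pi(M-I)+(M-I)\Pi\}M^{-1}\big]=2\operatorname{tr}(H^2-H)=N\Gamma.$$
Sum over $j\in A$ and divide by $N$. ∎

The next argument follows [8, 24], with a truncation because $Z$ has no positive exponential moments.

**Lemma A.2.** *If $x,t>0$ and $y\ge0$ satisfy $Nx^2\ge4t(\mu+x+y)$, then*
$$\mathbb P(Z\ge x)\le e^{-t}+t(\mu+x+3)\,\pi,\qquad\pi=\mathbb P\big(Z<x,\ \|H-I\|_F^2>y\big).$$

*Proof.* Put $v=x^2/(2t)$. On $\{Z<x\}$ we have $\Gamma\le v$, except on the event defining $\pi$. On all of $\{Z<x\}$, (A.2) gives
$$\Gamma\le\frac2NY(Y+3)\le v':=(\mu+x+3)v.$$
For $\lambda\ge0$, let $f(z)=e^{\lambda\min(z,x)}$ and $\phi(\lambda)=\mathbb Ef(Z)$. By Lemma A.1,
$$\phi'(\lambda)\le\mathbb E[Zf(Z)]\le\lambda v\phi(\lambda)+\lambda v'\pi e^{\lambda x}.$$
Since $\lambda x-\lambda^2v/2\le t$, the derivative of $e^{-\lambda^2v/2}\phi(\lambda)$ is at most $\lambda v'\pi e^t$. Integrating up to $\lambda=x/v$ gives
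$$e^{-t}\phi(x/v)\le1+t(v'/v)\pi e^t.$$
Markov's inequality gives $\mathbb P(Z\ge x)\le e^{-2t}\phi(x/v)$, which completes the proof. ∎

We next bound the large eigenvalues of $H$. The proof extends to several directions the device of testing an inverse matrix on a Gaussian vector [25].

**Lemma A.3.** *Let $q=\lfloor(n-k)/2\rfloor$, $g=4e^{3n/q}$ and $U=\sum_ih_i\mathbf 1\{h_i>g\}$. For every $u\ge0$,*
$$\mathbb P(U>gu)\le2(1+u)^{-q}.$$

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $W^{-1}$, and fix $r\le m$. Let $\Xi$ be an independent $m\times r$ standard Gaussian matrix. Keeping only the top $r$ eigenvectors of $W^{-1}$ gives
$$\det(\Xi^TW^{-1}\Xi)\ge\lambda_1\cdots\lambda_r\,\det(\Xi_1^T\Xi_1),$$
where $\Xi_1$ is an $r\times r$ standard Gaussian matrix independent of $W$. By (F3), the left side is distributed as $\prod_{i=1}^r\chi^2_{m-i+1}/\chi^2_{n-k+i}$, with all variables independent. Taking $q$-th moments,
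$$\mathbb E\prod_{i\le r}(n\lambda_i)^q\le\left\{\frac{\mathbb E(\chi^2_m)^q}{\mathbb E(\chi^2_1)^q}\ \mathbb E\Big(\frac n{\chi^2_{n-k+1}}\Big)^q\right\}^r.$$
The two factors in braces satisfy
$$\prod_{l=0}^{q-1}\frac{m+2l}{1+2l}\le\binom{m+q-1}q\le2^n,\qquad\prod_{l=1}^q\frac n{n-k+1-2l}\le\frac{n^q}{q!}\le e^n.$$

The matrix $H$ depends only on the directions of the columns, so it is independent of $R$. With probability at least $2^{-m}$ we have $\|R\|^2\le n$, and then $h_i\le n\lambda_i$ for every $i$. Consequently
$$\mathbb E(h_1\cdots h_r)^q\le2^m(2e)^{nr}\le e^{3nr}.$$
Put $\Omega=\prod_i\max(1,2h_i/g)$. Then
$$\mathbb E\Omega^q\le1+\sum_{r\ge1}(2/g)^{rq}e^{3nr}=1+\sum_{r\ge1}2^{-rq}\le2.$$
A sum of numbers exceeding two is at most their product, so $2U/g\le\Omega$. Also, $U$ is either zero or larger than $g$. Hence $U>gu$ implies $\Omega>2\max(u,1)\ge1+u$. Apply Markov's inequality. ∎

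By (A.2), $\|H-I\|_F^2\le gY+U^2$. Lemmas A.2 and A.3 therefore give the implication
$$Nx^2\ge4t\{(1+g)(\mu+x)+g^2u^2\}\ \Longrightarrow\ \mathbb P(Z\ge x)\le e^{-t}+\frac{2t(\mu+x+3)}{(1+u)^q}.\tag{A.3}$$

**Proof of (6).** For $k\le n/4$ and $n\ge28$, we have $N\ge n/2$, $q\ge n/3$, $g\le4e^9$ and $\mu\le2mk/n\le m$. Take
$$u=e^{6t/n}-1,\qquad x=C_1\Big(\frac{\sqrt{mkt}}n+e^{7t/n}-1\Big).$$
Since $e^{7t/n}-1\ge t/n+u\sqrt{t/n}$, the hypothesis of (A.3) holds for a large universal $C_1$. Moreover $(1+u)^{-q}\le e^{-2t}$, $\mu\le t$ and $x\le C_1(\sqrt t+e^{t/4})$. The last term in (A.3) is thus at most $e^{-t}$ once $t$ exceeds a universal constant. Finally, $C_1(e^{7t/n}-1)\le e^{7C_1t/n}-1$. ∎

Set $t=5mL$ and $C_0=35C_1$. The function $m\mapsto(p^{C_0m/n}-1)/m$ is increasing, so
$$\mathbb P(Z\ge m\tau_k)\le2p^{-5m}.\tag{A.4}$$

## B Proofs of the Upper Bounds

Let $\zeta$ denote a standard normal variable. Suppose the population regression of variable $j$ on $T\setminus j$ has signal-to-noise ratio $\gamma_{j,T}$, where $k=|T|\ge2$. Conditioning on the regressors gives the classical representation
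$$V_j(T)-1=\frac{\big(\sqrt{\gamma_{j,T}\chi^2_n}+\zeta\big)^2+\chi^2_{k-2}}{\chi^2_{n-k+1}},\tag{B.1}$$
with independent variables on the right. For $T=S$ we have $\gamma_{j,T}=\gamma_j$.

**Lemma B.1.** *Suppose $N=n-s-1\ge\epsilon n$ and $n\gamma\ge CL$, where constants may depend on $\epsilon$. There are variables $\xi_j\ge0$ with $\mathbb P(\xi_j>2\sqrt{st})\le e^{-t}$ for all $t>0$ such that, with probability at least $1-3p^{-2}$,*
$$\hat\gamma_j(S)\ge\Big(1-C\sqrt{\frac L{n\gamma}}\Big)\gamma-\frac{\xi_j+1+Cs\sqrt{L/n}}N\qquad\text{for all }j\in S.$$
*In particular, with probability at least $1-4p^{-2}$,*
$$\min_{j\in S}\hat\gamma_j(S)\ge\gamma/2-C\sqrt{sL}/n.\tag{B.2}$$

*Proof.* In (B.1), put $\xi_j=(s-2-\chi^2_{s-2})_+$. Its tail bound follows from (F1). Outside an event of probability $3p^{-3}$,
$$\chi^2_n\ge n-2\sqrt{3nL},\qquad\zeta\ge-\sqrt{6L},\qquad\chi^2_{n-s+1}\le N(1+C\sqrt{L/n}).$$
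Substitute these bounds in (B.1), subtract $(s-1)/N$, and take a union bound over $j$. For (B.2), also use the tail bound on $\xi_j$ with $t=3L$. ∎

### B.1 Proof of Theorem 1

The assumption implies $n\ge KL/\gamma$. It also implies $n\ge Ks$, because $1+s\gamma\le p$. For $K\ge C_0$, concavity gives
$$p^{C_0s/n}-1\le(1+s\gamma)^{C_0/K}-1\le C_0s\gamma/K.$$
Thus $\tau_s\le2C_0\gamma/K$. For large $K$, (B.2) shows that $S$ is admissible with probability at least $1-4p^{-2}$.

Singletons are never admissible. For each $m\ge1$, at most $p^{3m}$ sets satisfy $|T\setminus S|=m$ and $|S\setminus T|\le2m$. By (A.4), none of these sets, for any $m$, is admissible outside an event of probability $\sum_m2p^{-2m}\le4p^{-2}$.

Every admissible $T$ then has $|S\setminus T|\ge2|T\setminus S|$, which is equivalent to (iii). By (iii), $S$ is the only admissible set of size at least $s$. This gives (i) and (ii). ∎

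### B.2 Proof of Theorem 3(i)

Constants here may depend on $a$, $b$ and $\eta$. A competing set $T$ has size $s$, and we write $m=|T\setminus S|\ge1$. The number of such sets is at most
$$\binom pm\binom sm\le\min\big\{p^{2m},\,(e^2ps/m^2)^m\big\}.\tag{B.3}$$

**The case $b>1/2$.** Put
$$\kappa=\max\{1+\sqrt a,\sqrt{2-2a}\},\qquad\delta=2\sqrt{sL}/n.$$
Then $\gamma=(\eta\kappa+o(1))\delta$ and $sL=o(n)$.

*The true set.* Let $\xi^{(i)}$ be the $i$-th largest of the $\xi_j$. Markov's inequality for the number of exceedances gives
$$\mathbb P\Big(\xi^{(i)}>2\sqrt{s\log(sL^2/i)}\Big)\le L^{-2}.$$
This needs no independence. Apply it to the $O(L)$ powers of two up to $s$. With probability tending to one, $\xi^{(i)}\le2\sqrt{s\log(2sL^2/i)}$ for all $i$. Hence $\xi^{(i)}/N\le w_i+o(\delta)$, and Lemma B.1 gives $F(S)\ge(\eta\kappa-o(1))\delta$.

*A sharp tail bound.* Consider the setting of Appendix A with $m\le s\le k\le s+\sqrt s$. Apply (F2) to $X_A$ and to its projection off the span of $X_B$. By (A.1), with probability at least $1-4p^{-10m}$,
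$$\|H-I\|\le\epsilon_m:=C\big(\sqrt{mL/n}+s/n\big)=o(1).$$
On this event, (A.2) gives
$$\|H-I\|_F^2\le\min\{m\epsilon_m^2,\ (1+\epsilon_m)Y\}.$$
Here $\mu=(1+o(1))ms/n$, and $m\epsilon_m^2=o(\mu)$ when $m\le s/L^2$.

Fix $z>0$ and put $x=m\delta z$, which is $o(\mu)$. Apply Lemma A.2 with $y=m\epsilon_m^2$ if $m\le s/L^2$, and with $y=(1+\epsilon_m)(\mu+x)$ otherwise. Take the largest permitted $t$. The factor $t(\mu+x+3)$ is at most $p^3$. Uniformly in $m$, we obtain
$$\mathbb P(Z\ge m\delta z)\le p^{-6m}+\begin{cases}p^{-(z^2-o(1))m},&m\le s/L^2,\\ p^{-(z^2/2-o(1))m},&m>s/L^2.\end{cases}\tag{B.4}$$

*The competing sets.* Fix $\kappa'\in(\kappa,\eta\kappa)$ and suppose $F(T)\ge\kappa'\delta$. Jensen's inequality and $m!\ge(m/e)^m$ give
$$\sum_{j\in T\setminus S}\hat\gamma_j(T)\ge\sum_{i\le m}(\kappa'\delta-w_i)\ge m\delta\Big(\kappa'-\sqrt{\log(es/m)/L}\Big).\tag{B.5}$$
Choose $z_1\in(1,\kappa'-\sqrt a)$ and $z_2\in(\sqrt{2-2a},\kappa')$. We distinguish three ranges.

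1. **$m\le\sqrt s$.** We have $V_j(T\cup S)\ge V_j(T)$, and the two centerings differ by $O(m/n)=o(\delta)$. So (B.5) implies $Z\ge m\delta z_1$ for the set $T\cup S$. There are at most $p^m$ such unions.
2. **$\sqrt s<m\le s/L^2$.** Here (B.5) implies $Z\ge m\delta z_1$ for $T$. The count (B.3) is at most $(e^2p)^m$.
3. **$m>s/L^2$.** Here (B.5) implies $Z\ge m\delta z_2$. The count (B.3) is at most $p^{(1-a+o(1))m}$.

In each range, (B.4) bounds the total probability by $p^{-cm}$. Summing over $m$ shows that, with probability tending to one, $F(T)<\kappa'\delta<F(S)$ for every $T\ne S$.

**The case $b<1/2$.** Now $n\asymp N\asymp q\asymp s$, $g=O(1)$ and $\max_iw_i=o(\gamma)$. By (B.2), $F(S)\ge\gamma/3$ with probability tending to one. A competing set with $F(T)\ge\gamma/3$ has $Z\ge m\gamma/4$.

Apply (A.3) with
$$x=m\gamma/4,\qquad t=3mL,\qquad u=\sqrt{ms}\,\gamma/L.$$
Its hypothesis holds because $Nx^2/t\asymp ms\gamma^2/L$ dominates both $\mu+x=O(m)$ and $u^2$. By (B.3), the terms $e^{-t}$ have total $o(1)$. The remaining term is at most $p^{O(1)}e^{-q\log u}$ for each set.

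For each $m\le s/L$ there are at most $e^{2s}$ sets. Since $u\ge s^{1/2-b-o(1)}$, we have $q\log u\gtrsim sL$, so these sets contribute $o(1)$. For $m>s/L$,
$$q\log u=(1+o(1))\frac{n-s}2\,a(1-b)L\ge(\eta-o(1))(1-a)sL.$$
There are at most $\binom ps=e^{(1-a+o(1))sL}$ sets in all. As $\eta>1$, their contribution is also $o(1)$. ∎

## C Proofs of the Lower Bounds

### C.1 Some technical lemmas

Let $\Sigma$ have eigenvalues $\lambda_k$, and let $\pi_k$ be the squared $j$-th coordinate of the $k$-th eigenvector. Expanding $(\sum_k\pi_k\lambda_k)(\sum_k\pi_k/\lambda_k)$ gives
$$\gamma_j=\sum_{k<l}\pi_k\pi_l\frac{(\lambda_k-\lambda_l)^2}{\lambda_k\lambda_l}.\tag{C.1}$$
This proves (2). The expression is unchanged when $\Sigma$ is replaced by $\Theta=\Sigma^{-1}$. Bounding its denominators by $\|\Theta\|^2$ gives
$$\gamma_j\ge\|\Theta\|^{-2}\sum_{i\ne j}\Theta_{ij}^2.\tag{C.2}$$

**Lemma C.1.** *Consider $J$ distinct supports. For each such $S$, let $\mathbb P_S$ be the law of $X$ under a prior that gives mass at least $1-\epsilon$ to members of $\mathcal G(p,s,\gamma)$ with support $S$. Let $\Lambda_S=d\mathbb P_S/d\mathbb Q$ for a fixed law $\mathbb Q$. For every $\lambda>0$, the worst-case success probability of any estimator is at most*
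$$\frac{\max_S\mathbb P_S(\Lambda_S>\lambda)+\lambda/J}{1-\epsilon}.$$
*In particular, it is at most $2(1-\epsilon)^{-1}\big(\max_S\mathbb E_{\mathbb Q}\Lambda_S^2/J\big)^{1/2}$.*

*Proof.* Average the inequality $\mathbb P_S(\hat S=S)\le\mathbb P_S(\Lambda_S>\lambda)+\lambda\mathbb Q(\hat S=S)$ over $S$. For the second bound, use $\mathbb P_S(\Lambda_S>\lambda)\le\mathbb E_{\mathbb Q}\Lambda_S^2/\lambda$ and optimize $\lambda$. ∎

We also use a Gaussian integral, as in [4]. Let $\|\Delta\|,\|\Delta'\|<1$. The $n$-sample likelihood ratios of $\mathcal N(0,I+\Delta)$ and $\mathcal N(0,I+\Delta')$ against $\mathcal N(0,I)$ have inner product
$$\det(I-\Delta\Delta')^{-n/2}.\tag{C.3}$$
Unless stated otherwise, $\mathbb Q$ is the standard Gaussian law. Since samples can be discarded, impossibility at $n$ implies impossibility at every smaller sample size.

### C.2 Proof of Theorem 2

**Step 1: $n^*\gtrsim s\log(p/s)/\log(1+s\gamma)$.** We use the clique construction of [26]. Let $\Sigma^{-1}=I+\lambda uu^T$, where $u$ equals $s^{-1/2}$ on $S$ and zero elsewhere. Choose $\lambda>0$ with $\lambda^2/(1+\lambda)=2s\gamma$. By (C.1), $\gamma_j=2\gamma(1-1/s)\ge\gamma$ on $S$.

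Put $z=\lambda/(1+\lambda)$. Since $e^{-z}\le1-z+z^2$, the Kullback–Leibler divergence from $\mathbb Q$ is
$$\frac n2\{\log(1+\lambda)-z\}\le\frac n2\log(1+2s\gamma).$$
Fano's inequality over the $\binom ps$ supports proves the claim.

**Step 2: $n^*\gtrsim s$.** We may assume $s\ge4$. Let $n=2\lfloor s/4\rfloor$ and $\Sigma=I-zuu^T$, with $u$ uniform on the unit sphere of $\mathbb R^S$. By (2), the prior mass of the class tends to one as $z\uparrow1$.

For an independent copy $u'$, the variable $1-\langle u,u'\rangle^2$ has law $\mathrm{Beta}(\frac{s-1}2,\frac12)$. By (C.3),
$$\mathbb E_{\mathbb Q}\Lambda_S^2\le\prod_{l=1}^{n/2}\frac{s-2l}{s-1-2l}\le\frac{s-2}{s-1-n}\le2.$$
Apply Lemma C.1 with $J=\binom ps$.

**Step 3: $n^*\gtrsim\sqrt{sL}/\gamma$ when $s\ge L$.** Let $n=\lfloor\sqrt{sL}/(32\gamma)\rfloor$. If $n<s$, Step 2 suffices, so assume $n\ge s$.

Let $u$ be the flat unit vector on $B=[s-1]$. Let $v$ be uniform on the unit sphere of $\mathbb R^B\cap u^\perp$, a space of dimension $d=s-2$. For $j\notin B$, put
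$$\Sigma=I+\theta uu^T+ww^T,\qquad w=\sqrt{\lambda_1}\,e_j+\sqrt{\lambda_2}\,v,$$
where
$$\lambda_1=\sqrt{L/(8n)},\qquad\lambda_2=\sqrt{d/(8n)},\qquad\theta=\max(1,100s\gamma).$$
Then $w\perp u$ and $\|w\|_2^2\le1/\sqrt2$. By (C.1),
$$\gamma_j=\frac{\lambda_1\lambda_2}{1+\|w\|_2^2}\ge\frac{\sqrt{sL}}{20n}\ge\gamma.$$
For $i\in B$, keep only the terms of (C.1) that involve $u$. This gives
$$\gamma_i\ge\frac{s-2}{(s-1)^2}\cdot\frac{(\theta-0.71)^2}{1.71(1+\theta)}\ge\frac\theta{100s}\ge\gamma.$$
So $\Sigma$ belongs to the class, with support $B\cup\{j\}$.

Let $\mathbb Q$ have row covariance $I+\theta uu^T$, and apply (C.3) on $u^\perp$:
$$\mathbb E_{\mathbb Q}\Lambda_S^2=\mathbb E(1-\langle w,w'\rangle^2)^{-n/2}\le\mathbb Ee^{n\langle w,w'\rangle^2}\le p^{1/4}\,\mathbb Ee^{d\langle v,v'\rangle^2/4}\le\sqrt2\,p^{1/4}.$$
The last step holds because the even moments of $\sqrt d\langle v,v'\rangle$ are at most those of $\zeta$. There are at least $p/2$ choices of $j$, so Lemma C.1 proves the claim.

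**Step 4: combining the bounds.** Suppose $s\le\sqrt p$. Step 1 gives the second term of $\Psi$. The first term follows from Step 3 if $s\ge L$, and is at most the second term otherwise.

Suppose $s>\sqrt p$. Step 3 gives the first term. If $\gamma\ge s^{-3/4}$, the second term is $O(s)$ and Step 2 applies. Otherwise it is at most $L/\gamma+sL\lesssim\sqrt{sL}/\gamma$. This proves (i).

Under the assumptions of (ii), $\Psi\asymp\sqrt{sL}/\gamma$, and Step 3 has $n\ge s$ and $\theta=1$. Its matrices then have two orthogonal spikes of size at most one. ∎

### C.3 Proof of Theorem 3(ii)

We may assume that $\eta<1$ is close to one. Fix a small $\epsilon>0$, depending on $\eta$, and put $\gamma'=(1+\epsilon)\gamma$. Here "with high probability" means with probability tending to one. When $b>1/2$, we have $\gamma\to0$, $s=o(n)$ and $n\gamma\asymp\sqrt{sL}=o(s)$.

**The case $b>1/2$, $a\le1/9$.** Label the elements of $S$ as $1,\dots,s$, and generate their columns by
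$$x_j=\sum_{l<j}\Phi_{jl}x_l+\sigma_j\varepsilon_j,\qquad\Phi_{jl}\sim\mathcal N(0,\gamma'/s),\qquad\sigma_j^2=1-\frac{(j-1)\gamma'}s.$$
The coefficients and the standard Gaussian vectors $\varepsilon_j$ are independent. All other columns are standard Gaussian.

With high probability $\|\Phi\|=O(\sqrt\gamma)$, so the precision matrix of the block is $I-\Phi-\Phi^T+O(\gamma)$ in operator norm. By (F1), every row of $\Phi+\Phi^T$ has squared norm $(1+o(1))\gamma'$. By (C.2), the model lies in the class with high probability. Also $\|X_S\|^2\le(1+\epsilon)n$ with high probability, by (F2).

Under the mixture, given the earlier columns, $x_j$ has law $\mathcal N(0,I+E_j)$, where
$$E_j=\frac{\gamma'}s\big(X_{<j}X_{<j}^T-(j-1)I\big).$$
Its contribution to $\log\Lambda_S$ has conditional mean $\frac12\{\operatorname{tr}E_j-\log\det(I+E_j)\}$ and conditional variance $\frac12\|E_j\|_F^2$. On the predictable event $\|X_{<j}\|^2\le(1+\epsilon)n$, we have $\|E_j\|=o(1)$ and
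$$\|E_j\|_F^2\le(\gamma'/s)^2\{(j-1)(1+\epsilon)^2n^2+ns^2\}.$$
On that event the conditional mean is $(\frac14+o(1))\|E_j\|_F^2$.

Multiply each contribution by the indicator of its event.The conditional means then sum to at most $(1+\epsilon)^4(1+o(1))n^2\gamma^2/8$, and the centered sum has variance $O(n^2\gamma^2)$. By Chebyshev's inequality, with high probability,
$$\log\Lambda_S\le(1+\epsilon)^5n^2\gamma^2/8=\{(1+\epsilon)^5\eta^2+o(1)\}(1-a)sL.$$
Since $\log\binom ps=(1-a+o(1))sL$, Lemma C.1 gives the result.

**The case $b>1/2$, $a\ge1/9$.** Put $r=\lfloor s/L\rfloor$, $d=s-r$ and $B=[d]$. Give the variables in $B$ covariance $I+4s\,uu^T$, with $u$ flat. Their strengths are at least one by (2), and adding further variables cannot decrease them. Let $G$ be the standard Gaussian $n\times d$ matrix obtained by whitening $X_B$.

Choose an $r$-subset $A$ of $B^c$ uniformly. For $j\in A$, independently set
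$$x_j=G\varphi_j+\sqrt{1-\gamma'}\,\varepsilon_j,\qquad\varphi_j\sim\mathcal N(0,\gamma'I_d/d).$$
The remaining columns are standard Gaussian. With high probability $\gamma_j\ge\|\varphi_j\|_2^2\ge\gamma$ for all $j\in A$, so the model lies in the class.

Given $G$ and $A$, the columns outside $B$ are independent. Those in $A$ have law $\mathcal N(0,I+E)$, where $E=\gamma'(GG^T/d-I)$. Let $\ell$ be the log likelihood ratio of this law against $\mathcal N(0,I)$. The Bayes estimator of $A$ selects the $r$ largest values of $\ell(x_j)$.

Put $\rho=(1+\epsilon)\eta(1+\sqrt a)<1+\sqrt a$. By (F2), with high probability $\|E\|=o(1)$ and $\|E\|_F^2=(4\rho^2+o(1))L$. Condition on such a $G$. For each fixed real $\lambda$, a standard Gaussian column satisfies
$$\log\mathbb Ee^{\lambda\ell}=\frac{1-\lambda}2\log\det(I+E)-\frac12\log\det(I+(1-\lambda)E)=\{\rho^2\lambda(\lambda-1)+o(1)\}L.$$
For a column in $A$, the same formula holds with $\lambda+1$ in place of $\lambda$ on the right.

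The Gärtner–Ellis theorem [10, Theorem 2.3.6] states that a finite, differentiable limit of scaled log moment generating functions yields a large deviation principle, with its Legendre transform as the rate. Thus $\ell/L$ satisfies such a principle at speed $L$. The rate is $(y+\rho^2)^2/(4\rho^2)$ outside $A$ and $(y-\rho^2)^2/(4\rho^2)$ in $A$.

There are $p^{1-o(1)}$ independent columns of the first kind and $p^{a+o(1)}$ of the second. Hence, with high probability,
$$\max_{j\notin A\cup B}\ell(x_j)\ge(2\rho-\rho^2-o(1))L,\qquad\min_{j\in A}\ell(x_j)\le(\rho^2-2\rho\sqrt a+o(1))L.$$
As $\rho<1+\sqrt a$, the maximum exceeds the minimum, and the Bayes estimator fails.

**The case $b<1/2$.** Since $\eta$ is close to one, $n-s\asymp s$. Let $\Sigma^{-1}=I+ww^T$, with $w$ uniform on $[2\sqrt\gamma,4\sqrt\gamma]^S$ and zero outside $S$. As $s\gamma\to\infty$, (C.1) gives
$$\gamma_j=\frac{w_j^2(\|w\|_2^2-w_j^2)}{1+\|w\|_2^2}\ge\gamma\qquad(j\in S).$$
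Extending the integral over $w$ to all of $\mathbb R^S$ gives
$$\Lambda_S=\mathbb E_w\big[(1+\|w\|_2^2)^{n/2}e^{-\|Xw\|_2^2/2}\big]\le\frac{(1+16s\gamma)^{n/2}(2\pi)^{s/2}}{(4\gamma)^{s/2}\det(X_S^TX_S)^{1/2}}.$$
By (F3) and (F1), with high probability under $\mathbb P_S$,
$$\det(X_S^TX_S)\ge(1+16s\gamma)^{-1}\{(n-s)/2\}^s.$$
Therefore
$$\log\Lambda_S\le\frac{n-s}2\log(s\gamma)+O(s)\le(\eta+o(1))(1-a)sL.$$
Lemma C.1 with $J=\binom ps$ completes the proof. ∎

## D Proofs of Other Results

### D.1 Proof of Proposition 1

For sets of equal size, the sum criterion amounts to maximizing $D(T)=\sum_{j\in T}(1-1/V_j(T))$. This function is nondecreasing in $T$.

Let $S$ consist of two independent parts. The first is a set $B$ of $s-2$ variables with precision matrix $\Theta_B=I+2\,\mathbf 1\mathbf 1^T$. Their strengths are at least one when $s\ge5$. The second is a pair of variables with strength $\gamma$.

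Adding the pair reduces each residual sum of squares in $B$ by an expected fraction $O(1/n)$. By (B.1), the pair's own terms have mean $O(\gamma+s/n)$. By Markov's inequality, with probability at least $3/4$,
$$D(S)-D(B)\lesssim\gamma+s/n.$$

Let $K_B=(X_B^TX_B)^{-1}$. The residual of $x_i$ on $B\setminus i$ is $r_i=X_BK_Be_i/(K_B)_{ii}$. For $l\notin S$,
$$D(B\cup\{l\})-D(B)\ge\sum_{i\in B}\frac{\langle r_i,\bar x_l\rangle^2}{\|x_i\|_2^2}.$$
By (F2), $\Theta_B/2\preceq nK_B\preceq2\Theta_B$ with probability at least $7/8$. On this event $(K_B)_{ii}\|x_i\|_2\asymp n^{-1/2}$. The Gram matrix of the vectors $r_i/\|x_i\|_2$ is then a diagonal rescaling of $nK_B$ by factors of constant order. Its largest eigenvalue is therefore $\gtrsim s$.

It follows that the last display is $\gtrsim s\langle v,\bar x_l\rangle^2$ for a unit vector $v$ determined by $X_B$. There are at least $p/2$ independent irrelevant columns, and $n\ge CL$. With probability at least $7/8$, one of them has $\langle v,\bar x_l\rangle^2\gtrsim L/n$. Its gain is $\gtrsim sL/n$, which exceeds $D(S)-D(B)$ under our assumptions. Adding one more variable gives a set of size $s$ that beats $S$. ∎

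### D.2 Proof of Proposition 2

By (2), $\theta|u_j|\ge\sqrt\gamma$ on $S$, so $\theta^2\ge s\gamma$. Split the sample in two, with sample covariances $\hat\Sigma_1$ and $\hat\Sigma_2$. Let $\hat u$ maximize $v^T\hat\Sigma_1v$ over $s$-sparse unit vectors.

By (F2) and a union bound, with probability at least $1-p^{-2}$, all such vectors satisfy
$$|v^T(\hat\Sigma_1-\Sigma)v|\le C\sqrt{sL/n}\le\theta/4.$$
Hence $\langle\hat u,u\rangle^2\ge1/2$. Given $\hat u$, Bernstein's inequality shows that, with probability at least $1-p^{-2}$,
$$\|(\hat\Sigma_2-I)\hat u-\theta\langle u,\hat u\rangle u\|_\infty\le C\sqrt{L/n}\le\sqrt\gamma/4.$$
The $s$ coordinates of $(\hat\Sigma_2-I)\hat u$ with largest absolute value are then exactly $S$. ∎

### D.3 Proof of Proposition 3

Suppose $|T|\le t\le cn$. By (B.1) and (F1), with probability at least $1-Ce^{-t}$,
$$V_j(T)-1\ge\gamma_{j,T}/2-Ct/n,\qquad\text{and}\qquad V_j(T)-1\le Ct/n\ \text{ if }\gamma_{j,T}=0.$$
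Apply this with $t=4L$ to all pairs. Apply it with $t=s+3L$ to all sets $B\cup\{j\}$ with $B\subseteq S$. With probability at least $1-1/p$, the procedure never selects an irrelevant variable, and its final set $B$ has the following two properties:

* every squared population correlation within $A=S\setminus B$ is at most $\epsilon/(16s)$;
* every $j\in A$ has squared multiple correlation at most $\epsilon/16$ with $B$.

Suppose $m=|A|\ge1$, and rescale all variances to one. The conditional covariance of $A$ given $B$ is $I+E-P$. Here $E$ has zero diagonal, $P\succeq0$, and both $\|E\|_F^2$ and $\operatorname{tr}P$ are at most $m\epsilon/16\le1/16$. In particular $\|E-P\|<1/2$. Using $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, we get
$$m\gamma\le\operatorname{tr}(I+E-P)^{-1}-m\le\operatorname{tr}P+4\|E\|_F^2+4(\operatorname{tr}P)^2<m\epsilon.$$
This contradicts $\epsilon\le\gamma$. Hence $B=S$. ∎
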